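# A Short Asymptotic Analysis of the LMS Algorithm with Momentum, with a Corrected Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least mean square (LMS) filter is often run with a momentum term. L. Gerencsér, B. Cs. Csáji and S. Sabanis analyzed this method for stationary ergodic signals, with gain $\mu$ and momentum $\gamma$ related by $\mu=c(1-\gamma)^2$. Their main theorem says that its asymptotic covariance is $c$ times that of plain LMS. We show that this is false as stated: it holds if and only if the input covariance commutes with the long-run covariance of the gradient noise. We prove the corrected theorem, which gives the covariance in all cases, under a subset of the original assumptions. The proof needs no limit theorem from stochastic approximation theory. It consists of one Gronwall estimate and three matrix identities.**

***Index Terms*—least mean square methods, momentum, weak convergence, Lyapunov equation**

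## I. Introduction

The *least mean square* (LMS) method of B. Widrow and M. E. Hoff [1] estimates an optimal linear filter by stochastic gradient steps with a fixed gain. For small gains its normalized error is approximately a linear diffusion. General theorems of this kind are due to J. A. Bucklew, T. G. Kurtz and W. A. Sethares [2] for ergodic signals, and to A. Benveniste, M. Métivier and P. Priouret [3] for Markovian ones.

Adding a multiple of the previous step gives a stochastic version of B. T. Polyak's *heavy-ball* method [4]. K. Yuan, B. Ying and A. H. Sayed [5] showed that, for martingale difference noise, this *momentum* term amounts to a rescaling of the gain. More recently, Y. Lee, J. Zummo and W. B. Wu [6] obtained Gaussian limits for fixed momentum and independent data, and Y. Jin, X. Zheng and L. Guo [7] obtained tracking bounds without stationarity.

L. Gerencsér, B. Cs. Csáji and S. Sabanis [8] treated dependent signals with momentum tending to one. Their main result, [8, Theorem 3], asserts that the asymptotic covariances $P$ and $P_0$ of LMS with and without momentum satisfy $P=cP_0$. Their argument uses a state transformation that degenerates in the limit, an auxiliary recursion assumed to be close to the true one, the general theorem of [2], and a block Lyapunov equation. We know of no other proof in this setting.

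The aim of this paper is a simpler, self-contained proof. The statement has to be corrected, since **the identity $P=cP_0$ can fail under all the assumptions of [8]**. With $R$ the input covariance and $S$ the long-run noise covariance, the true relation is

$$RP+PR+\frac c2\,[R,[R,P]]=cS, \tag{1}$$

where $[R,P]=RP-PR$. This yields $P=cP_0$ exactly when $RS=SR$. We thus prove the original conclusion in every case in which it is true, and determine $P$ in all the others. The weak convergence results [8, Theorems 1 and 2] are reproved in full.

Several ingredients are known. Position–velocity diffusions for momentum methods appear in the work of S. Mandt, M. D. Hoffman and D. M. Blei [9], who also use their second moment equations, and of Q. Li, C. Tai and W. E [10]. For additive white noise, K. Liu, L. Ziyin and M. Ueda [11, Theorem 2] found an exact covariance equation, of which (1) is the scaling limit. A covariance of the same shape occurs for decreasing gains in the work of A. Barakat, P. Bianchi, W. Hachem and Sh. Schechtman [12]. Transferring an invariance principle from the noise to the iterates is also a classical idea, see H. Walk [13], E. Berger [14] and [2]. Our contribution is the short complete argument under the assumptions of [8], together with the correction and a counterexample.

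## II. Preliminaries

Let $(x_n,y_n)$ be square integrable signals with values in $\mathbb R^p\times\mathbb R$, and put $R_n:=x_nx_n^{\mathrm T}$. We label the conditions as in [8].

**[C0]** The matrix $R:=\mathbb E[R_0]$ is positive definite.

**[C1]** The process $(x_n,y_n)$ is strictly stationary and ergodic.

The optimal filter is $\theta^*=R^{-1}\mathbb E[x_0y_0]$. Write $\Delta_n:=\theta_n-\theta^*$ for the estimation error, with $\Delta_0$ non-random, and let $\xi_n:=x_n(y_n-x_n^{\mathrm T}\theta^*)$. Plain LMS with gain $\mu>0$ is

$$\Delta_{n+1}=\Delta_n+\mu(\xi_{n+1}-R_{n+1}\Delta_n). \tag{2}$$

The centered correction term at an error $u\in\mathbb R^p$, and its long-run covariance, are

$$N_n(u):=\xi_n-(R_n-R)u,\qquad S(u):=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^nN_k(u)\Big).$$

As in [8], the existence of $S(u)$ is presupposed. It equals $\sum_{k\in\mathbb Z}\mathbb E[N_k(u)N_0(u)^{\mathrm T}]$ whenever this series converges. As a pointwise limit of polynomials of degree at most two, $S(\cdot)$ is such a polynomial, and so is continuous. Set $S:=S(0)$.

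We write $[t]$ for the integer part and $\Rightarrow$ for weak convergence, which for processes refers to the Skorokhod space on $[0,\infty)$. The *invariance principle holds along a path* $u(\cdot)$ if, as $\varepsilon\to0$,

$$L^\varepsilon(t):=\sqrt\varepsilon\sum_{k=0}^{[t/\varepsilon]-1}N_{k+1}(u(\varepsilon k))\ \Rightarrow\ \int_0^tS^{1/2}(u(s))\,dW_s, \tag{3}$$

where $W$ is a standard Brownian motion. By stationarity, using $N_k$ in place of $N_{k+1}$, as [8] does, gives the same condition.

**[C3]** The invariance principle holds along $q_0(t):=e^{-tR}\Delta_0$.

**A linear recursion.** Both algorithms will be instances of

$$z_{n+1}=z_n+\varepsilon(A_{n+1}z_n+b_{n+1})+\varepsilon^2F_{n+1}z_n. \tag{4}$$

Here $z_0$ is a fixed vector, the $b_n$ are random vectors, and $(A_n,F_n)$ is a stationary ergodic sequence of pairs of integrable matrices. With $A:=\mathbb E[A_1]$ and the mean path $\bar z(t):=e^{tA}z_0$, define

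$$V^\varepsilon(t):=\frac{z_{[t/\varepsilon]}-\bar z(\varepsilon[t/\varepsilon])}{\sqrt\varepsilon},\qquad 
\ell^\varepsilon(t):=\sqrt\varepsilon\sum_{k=0}^{[t/\varepsilon]-1}\big((A_{k+1}-A)\bar z(\varepsilon k)+b_{k+1}\big).$$

For a path $\ell$, the solution of $f(t)=\ell(t)+\int_0^tAf(s)\,ds$ is

$$(\Phi\ell)(t):=\ell(t)+\int_0^tAe^{(t-s)A}\ell(s)\,ds. \tag{5}$$

**Lemma 1.** *Suppose that $\ell^\varepsilon\Rightarrow\ell$, where $\ell$ has continuous paths. Then $V^\varepsilon-\Phi\ell^\varepsilon\to0$ in probability, uniformly on bounded intervals, and $V^\varepsilon\Rightarrow\Phi\ell$.*

Appendix A proves this from the ergodic theorem, the continuous mapping theorem and Gronwall's inequality. Taking $\varepsilon=\mu$, $A_n=-R_n$, $b_n=\xi_n$ and $F_n=0$ gives $\ell^\mu=L^\mu$, and hence the following result.

**Theorem 1.** *Under C0, C1 and C3, the errors of plain LMS satisfy $\mu^{-1/2}(\Delta_{[t/\mu]}-q_0(t))\Rightarrow Z_t$ as $\mu\to0$, where*

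$$dZ_t=-RZ_t\,dt+S^{1/2}(q_0(t))\,dW_t,\qquad Z_0=0. \tag{6}$$

**Truncation.** In [8] each recursion is stopped when it leaves a bounded open set, subject to the following conditions.

**[C2], [C2']** The mean path of plain LMS, respectively of LMS with momentum, stays in the corresponding truncation domain.

We do not need truncation, but our results cover it. Under these conditions the compact set $\bar z([0,T])$ has positive distance from the boundary of the domain. By Lemma 1, $\max_{n\le T/\varepsilon}|z_n-\bar z(\varepsilon n)|\to0$ in probability. So the stopped and unstopped recursions agree up to step $T/\varepsilon$ with probability tending to one, and have the same weak limit.

## III. LMS with Momentum

The error of LMS with momentum $\gamma\in(0,1)$ obeys

$$\Delta_{n+1}=\Delta_n+\mu(\xi_{n+1}-R_{n+1}\Delta_n)+\gamma(\Delta_n-\Delta_{n-1}), \tag{7}$$

with $\Delta_{-1}=\Delta_0$. Following [8], fix $c>0$ and set $\lambda:=1-\gamma$ and $\mu=c\lambda^2$.

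**Position and velocity.** In terms of $\nu_n:=(\Delta_n-\Delta_{n-1})/\lambda$, recursion (7) reads

$$\Delta_n=\Delta_{n-1}+\lambda\nu_n,\qquad \nu_{n+1}=\nu_n-\lambda\nu_n+c\lambda\big(\xi_{n+1}-R_{n+1}(\Delta_{n-1}+\lambda\nu_n)\big).$$

This is (4) with $\varepsilon=\lambda$ and

$$z_n=\begin{bmatrix}\Delta_{n-1}\\ \nu_n\end{bmatrix},\quad 
A_n=\begin{bmatrix}0&I\\-cR_n&-I\end{bmatrix},\quad 
b_n=\begin{bmatrix}0\\c\xi_n\end{bmatrix},\quad 
F_n=\begin{bmatrix}0&0\\0&-cR_n\end{bmatrix}. \tag{8}$$

The mean path is $\bar z=(q,\dot q)$, where

$$\ddot q+\dot q+cRq=0,\qquad q(0)=\Delta_0,\quad\dot q(0)=0.$$

**[C3']** The invariance principle holds along $q$.

**Theorem 2.** *Under C0, C1 and C3', we have $V^\lambda\Rightarrow(X,Y)$ as $\lambda\to0$, where $X_0=Y_0=0$ and*

$$dX_t=Y_t\,dt,\qquad dY_t=-(Y_t+cRX_t)\,dt+cS^{1/2}(q(t))\,dW_t. \tag{9}$$

*In particular, $\lambda^{-1/2}(\Delta_{[t/\lambda]}-q(t))\Rightarrow X_t$.*

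*Proof.* By (8), $\ell^\lambda=(0,cL^\lambda)$, so Lemma 1 gives (9). For the last claim, note that $\Delta_n-\Delta_{n-1}=\lambda\nu_n$ and that $\max_{n\le T/\lambda}|\nu_n|$ is bounded in probability. □

**The coordinates of [8].** This paragraph only matches our statements with the original ones. The state used in [8] is $\bar U_n=Jz_n$, where

$$J=\begin{bmatrix}I&I\\0&I\end{bmatrix},\qquad JAJ^{-1}=\begin{bmatrix}-cR&cR\\-cR&cR-I\end{bmatrix},\qquad J\ell^\lambda=c\begin{bmatrix}L^\lambda\\L^\lambda\end{bmatrix}.$$

Thus our C3' is the condition of that name in [8], and $(X+Y,Y)$ is the diffusion of [8, Theorem 2]. The centering there uses $A+\lambda\mathbb E[F_1]$ in place of $A$, which changes $V^\lambda$ by $O(\sqrt\lambda)$ on bounded intervals. The process whose covariance is the subject of [8, Theorem 3] is $(X,X)$.

The further assumption [CW] of [8] says that deleting the $\lambda^2$ term changes the normalized error by a process tending to zero. This follows from Lemma 1, because $\Phi\ell^\lambda$ does not involve $F_n$. (We have read C2' as applying to the limiting mean path. If it is imposed only on the paths with $\lambda>0$, apply Lemma 1 with $F_n=0$, stopping on a domain that contains the closure of the original one. Then [CW], assumed as in [8], gives the same limit for the stopped process.)

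## IV. Comparing LMS with and without Momentum

Let $r_1,\dots,r_p>0$ be the eigenvalues of $R$. Matrix entries below refer to a corresponding orthonormal eigenbasis.

**Theorem 3.** *Assume C0, C1, C3 and C3'. As first the gain tends to zero and then $t\to\infty$, the normalized errors of plain LMS and of LMS with momentum converge in law to $\mathcal N(0,P_0)$ and $\mathcal N(0,P)$, respectively, where*

$$(P_0)_{ij}=\frac{S_{ij}}{r_i+r_j},\qquad P_{ij}=\frac{c\,S_{ij}}{r_i+r_j+\frac c2(r_i-r_j)^2}. \tag{10}$$

*In particular, $P=cP_0$ if and only if $RS=SR$. Under C2 and C2' the same holds for the stopped algorithms.*

*Proof.* The eigenvalues of $A$ in (8) are the roots of $\rho^2+\rho+cr_i=0$, so they have negative real parts. Hence $e^{tA}$ and $q(t)$ decay exponentially. By Theorem 2 the limit $(X_t,Y_t)$ is a centered Gaussian vector with covariance

$$\Sigma_t=\int_0^te^{sA}\begin{bmatrix}0&0\\0&c^2S(q(t-s))\end{bmatrix}e^{sA^{\mathrm T}}ds.$$

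By dominated convergence, $\Sigma_t$ tends to the solution $\Sigma$ of

$$A\Sigma+\Sigma A^{\mathrm T}+\begin{bmatrix}0&0\\0&c^2S\end{bmatrix}=0,\qquad \Sigma=:\begin{bmatrix}P&K\\K^{\mathrm T}&Q\end{bmatrix}. \tag{11}$$

The same argument for (6) gives $RP_0+P_0R=S$, which is the first formula in (10).

The $(1,1)$, $(2,1)$ and $(2,2)$ blocks of (11) give, in turn,

$$K^{\mathrm T}=-K,\qquad Q+K=cRP,\qquad 2Q+c[R,K]=c^2S.$$

By the first two identities, $Q$ and $K$ are the symmetric and antisymmetric parts of $cRP$. That is, $2Q=c(RP+PR)$ and $2K=c[R,P]$. The third identity now becomes (1), whose $(i,j)$ entry is the second formula in (10).

Finally, (10) shows that $P=cP_0$ exactly when $(r_i-r_j)S_{ij}=0$ for all $i,j$, that is, when $RS=SR$. □

In [8] it is assumed that the weak convergences carry over to the limiting laws of the diffusions as $t\to\infty$. For the iterated limit we have just proved this. If it is assumed for a joint limit, the covariances are again (10), since they are determined by (6) and (9).

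The equivalence $P=cP_0$ therefore holds if $R$ is a multiple of the identity, in particular if $p=1$. It also holds if the residuals $y_n-x_n^{\mathrm T}\theta^*$ form a zero-mean white noise independent of the inputs, for then $S$ is a multiple of $R$. In every case the diagonals in (10) give

$$\operatorname{tr}P=c\operatorname{tr}P_0,\qquad \operatorname{tr}(RP)=c\operatorname{tr}(RP_0).$$

So the trade-off described in [8] remains valid for the mean-square deviation and the excess mean-square error of the limiting laws.

**A counterexample.** The assumptions of [8] do not force $RS=SR$. Let $(\eta_n)$ be independent fair signs. Let $(s_n)$ be independent of $(\eta_n)$ and of either of two types:

- (a) independent fair signs;
- (b) alternating signs, $s_n=(-1)^ns_0$, with $s_0$ fair.

Put $x_n=(1,2s_n)^{\mathrm T}$, $y_n=(1+s_n)\eta_n$ and $\theta_0=0$. Then $\theta^*=0$ and $\xi_n=(1+s_n)\eta_n(1,2)^{\mathrm T}$. In both cases

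$$R=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad S=\begin{bmatrix}2&4\\4&8\end{bmatrix},\quad P_0=\begin{bmatrix}1&\frac45\\[2pt] \frac45&1\end{bmatrix},\quad P=c\begin{bmatrix}1&\frac8{10+9c}\\[2pt] \frac8{10+9c}&1\end{bmatrix}.$$

For no $c>0$ is $P$ a scalar multiple of $P_0$. At $c=1$ the correlation is $8/19$ with momentum and $4/5$ without.

Condition C0 is clear. So is C1, since the product of an ergodic process and an independent i.i.d. process is ergodic. All mean paths vanish, so C2 and C2' hold for any domains containing the origin. Conditions C3 and C3' reduce to Donsker's theorem [15] for $(\xi_n)$, applied in case (b) to every second term, given $s_0$. Condition CW was derived in Section III. The carry-over assumption holds even for arbitrary joint limits, by the next lemma.

**Lemma 2.** *In both examples and for both algorithms, $\varepsilon^{-1/2}z_n\Rightarrow\mathcal N(0,\Sigma)$ whenever $\varepsilon\to0$ and $\varepsilon n\to\infty$, where $\Sigma$ stands for $P_0$ in the case of plain LMS. In example (b), $|z_n|$ is bounded by a constant for all $n$ and all small $\varepsilon$, so truncation at a large ball never takes effect.*

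Appendix B contains the proof. Example (a) shows that bounded i.i.d. data do not restore the claim, and example (b) shows that no convention about stopping does.

The error in [8] lies in its Lemma 2. Equation (63) there treats the off-diagonal block of a symmetric matrix as if that block were symmetric. Substituting the proposed solution [8, (56)] into the Lyapunov equation [8, (55)] leaves the residual $\frac{c^2}2[R,P_0]$ in the $(1,2)$ block.

## V. Conclusions

Because LMS is linear, one comparison lemma gives its diffusion limit with and without momentum. This removes the appeal to [2], the truncation, the auxiliary recursion and the singular limit of transformations. In position–velocity coordinates the covariance is found by splitting a matrix into its symmetric and antisymmetric parts. Momentum multiplies the asymptotic variance along each eigenvector of $R$ by $c$, as claimed in [8], but it also shrinks the correlations between different eigenspaces.

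## Appendix A: Proof of Lemma 1

*Proof.* Fix $T>0$. Throughout, $n\le T/\varepsilon$, and $o_P(1)$ denotes a term tending to zero in probability uniformly in such $n$. Put $G_k:=A_k+\varepsilon F_k$ and

$$a:=\varepsilon\sum_{k=1}^{[T/\varepsilon]}(|G_k|+|A|),\qquad m:=\max_n\Big|\varepsilon\sum_{k=1}^n(G_k-A)\Big|.$$

The variable $a$ has bounded expectation as $\varepsilon\to0$. By the ergodic theorem, $\sum_{k=1}^n(A_k-A)=o(n)$ and $\sum_{k=1}^n|F_k|=O(n)$ almost surely. Hence $m\to0$ almost surely.

Let $f:=\Phi\ell^\varepsilon$. By (5), $\Phi$ is continuous for locally uniform convergence, and Skorokhod convergence to a continuous path is locally uniform. So $f\Rightarrow\Phi\ell$ by the continuous mapping theorem. Since $\Phi\ell$ is continuous, the same theorem shows that $\|f\|:=\sup_{t\le T}|f(t)|$ is bounded in probability, and that the modulus of continuity $w$ of $f$ on $[0,T]$ satisfies

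$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\mathbb P(w(\delta)>\alpha)=0\qquad\text{for all }\alpha>0. \tag{12}$$

In particular, $w(\varepsilon)=o_P(1)$.

Write $V_n:=V^\varepsilon(\varepsilon n)$ and $f_n:=f(\varepsilon n)$. Subtract $\bar z(\varepsilon k+\varepsilon)=(I+\varepsilon A)\bar z(\varepsilon k)+O(\varepsilon^2)$ from (4), sum over $0\le k<n$, and divide by $\sqrt\varepsilon$. This gives

$$V_n=\ell^\varepsilon(\varepsilon n)+\varepsilon\sum_{k<n}G_{k+1}V_k+o_P(1),$$

because the remainder is at most a constant times $\varepsilon^{3/2}\sum_{k=1}^n(1+|F_k|)$. Replacing the integral in the equation for $f$ by a Riemann sum costs at most $T|A|w(\varepsilon)$, so

$$f_n=\ell^\varepsilon(\varepsilon n)+\varepsilon\sum_{k<n}Af_k+o_P(1).$$

Consequently,

$$V_n-f_n=\varepsilon\sum_{k<n}G_{k+1}(V_k-f_k)+d_n+o_P(1),\qquad d_n:=\varepsilon\sum_{k<n}(G_{k+1}-A)f_k. \tag{13}$$

To bound $d_n$, fix $\delta>0$ and replace $f_k$ by $f(\delta[\varepsilon k/\delta])$. This changes $d_n$ by at most $a\,w(\delta)$. The new sum splits into at most $T/\delta+1$ blocks on which the second factor is constant, and each block has norm at most $2m\|f\|$. Thus

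$$\max_n|d_n|\le a\,w(\delta)+2(T/\delta+1)\,m\,\|f\|.$$

Letting $\varepsilon\to0$ and then $\delta\to0$, and using (12), we get $d_n=o_P(1)$. The discrete Gronwall inequality applied to (13) now yields

$$\max_n|V_n-f_n|\le e^{a}\,o_P(1)=o_P(1).$$

Since $|f(t)-f_{[t/\varepsilon]}|\le w(\varepsilon)$, the first claim follows. Together with $f\Rightarrow\Phi\ell$, it implies the second. □

## Appendix B: Proof of Lemma 2

This lemma is needed only for the counterexample.

*Proof.* For either algorithm $A$ is stable, so $A^{\mathrm T}\Gamma+\Gamma A=-I$ for some positive definite $\Gamma$. Put $|u|_\Gamma^2:=u^{\mathrm T}\Gamma u$ and $M_k:=I+\varepsilon A_k+\varepsilon^2F_k$. The coefficients $A_k$, $F_k$ and $b_k$ are bounded.

In case (a) the $M_k$ are independent, and for each fixed $u$,

$$\mathbb E|M_ku|_\Gamma^2=|u|_\Gamma^2-\varepsilon|u|^2+O(\varepsilon^2)|u|^2.$$

In case (b) we have $A_k+A_{k+1}=2A$, so on every sample path

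$$|M_{k+1}M_ku|_\Gamma^2=|u|_\Gamma^2-2\varepsilon|u|^2+O(\varepsilon^2)|u|^2.$$

Let $\Pi_{n,k}:=M_n\cdots M_{k+1}$, with $\Pi_{n,n}=I$. Iterating these estimates gives constants $C,\kappa>0$ such that, for small $\varepsilon$,

$$\mathbb E|\Pi_{n,k}|^2\le Ce^{-\kappa\varepsilon(n-k)}. \tag{14}$$

In case (b) this holds without the expectation. Since $z_0=0$,

$$\varepsilon^{-1/2}z_n=\sqrt\varepsilon\sum_{k=1}^n\Pi_{n,k}b_k, \tag{15}$$

and summing a geometric series gives the uniform bound on $|z_n|$ in case (b).

Now fix $T>0$, and let $\varepsilon\to0$ with $\varepsilon n\to\infty$. By stationarity, the sum of the last $[T/\varepsilon]$ terms of (15) has the law of $V^\varepsilon(T)$. By Theorem 1 or 2 it converges weakly to $\mathcal N(0,\Sigma_T)$, where $\Sigma_T$ is the covariance of the corresponding diffusion at time $T$.

The $k$th term of (15) is $\eta_k$ times a function of the sequence $(s_j)$, so the terms are orthogonal. By (14), the sum of the remaining terms has second moment at most $C'e^{-\kappa T}$, with $C'$ independent of $\varepsilon$, $n$ and $T$. Since $\Sigma_T\to\Sigma$, testing against bounded Lipschitz functions and letting $T\to\infty$ completes the proof. □
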